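# When Withholding Automated Fact-Checking Pays: Social Learning with Rationed Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free but error-prone fact-checking tool can make wrong cascades more likely, because it displaces costly, exact manual checks. Liu and Cao showed this for a platform that gives the tool to everyone or to no one. In the symmetric case of their model, we ask what the platform can achieve by choosing who gets the tool and when. We prove that releasing it only after a long enough streak of identical actions lowers welfare at no level of article reliability, and raises it at some levels if anyone would use the tool. This holds for all error rates outside two knife-edge cases. In the environment of their accuracy simulation, withholding the tool from the first reader suffices. We then let the error rates $e_1,e_2$ tend to zero at a fixed ratio. Under universal access, a wrong cascade has probability of order $e_1$. Under optimal access, this probability is $O(e_1e_2)$ at every reliability if the ratio lies strictly between $K/(1-K)$ and its reciprocal, where $K$ is the manual cost. It remains of order $e_1$ at some reliabilities if the ratio lies strictly outside this range. In the first case, we find the exact leading constant when truthful articles are not too informative.

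## I. Introduction

Platforms rarely switch a feature on for all users at once. They test it on a small share, or show it only under some posts. For a fact-checking assistant, such choices affect what later readers can infer from the reactions of earlier ones. Is the harm done by an imperfect tool a property of the tool, or of the way it is handed out?

Liu and Cao [1] study this harm in a model of information cascades [2]–[4] with costly information [5], [6]. Readers with different priors like or dislike an article in sequence. Each can pay for an exact manual check or use a free, noisy tool. Liu and Cao prove that the tool can lower the probability of a correct cascade for articles of intermediate reliability. In their simulations it helps on average only above a threshold accuracy, and they advise against offering it below that threshold. Related models treat one-sided verification [7] and a shared public AI signal [8].

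In this paper, the platform keeps the tool as it is, but gives each reader access with a probability that may depend on earlier actions. It cannot hide actions, pay readers, or prevent manual checks. Earlier designers choose a signal structure once [9], [10], or buy a symmetric signal precision in each period under a discounted objective [11]. Other remedies control what agents see of the past [12], [13], or rely on agents who ignore it [14]. Better signals can hurt later agents [15], and observation noise can help them [16]. We know of no earlier analysis of rationing a noisy signal that competes with an exact one.

Our contributions, all for the symmetric case of [1], are the following.

1. *Release after a streak removes the backfire* (Theorem 1). Outside two knife-edge cases, however inaccurate the tool, there is a streak length that is safe at every reliability. For the prior distribution simulated in [1], one length is safe for all tools.
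2. *Release to a small random share raises average welfare* (Proposition 1). If anyone would use the tool, the gain stays bounded away from zero as the share tends to zero.
3. *Optimal access can square the error* (Theorem 2). For accurate tools, it does so at every reliability when the ratio of the two error rates is inside an interval set by the manual cost, and fails to when the ratio is strictly outside. Proposition 2 gives the exact optimum for a range of less accurate tools and reliabilities.

The first result builds on an observation of [3]: public information can hurt when released early, but not once a cascade has begun. Here manual learning may never enter a cascade set in finite time, and the release rule sees only a count of actions. The third result uses the sensitivity of welfare to where beliefs land in a cascade set, which also appears in [7], [10], [16].

## II. The Model

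### A. News, Fact-Checking and Access

We recall the model of [1] under its symmetry assumption. An article of known *reliability* $r\in(0,1)$ is truthful ($v=\mathsf T$) with probability $r$ and fake ($v=\mathsf F$) otherwise. It carries a binary message about a binary state. A truthful message matches the state with probability $p\in(\frac12,1)$, and a fake one is uniformly random.

Agents $t=1,2,\dots$ have i.i.d. priors about the state. Their distribution function $H$ is continuous and strictly increasing on $[0,1]$, with $H(0)=0$ and $1-H(b)=H(1-b)$. The two messages then give the same dynamics. We fix one, and let $b_t$ be agent $t$'s prior that the state matches it.

Agent $t$ sees the history $\mathcal H_{t-1}$ of earlier actions, and then likes ($\mathsf L$) or dislikes ($\mathsf D$) the article. She earns 1 for liking a truthful article or disliking a fake one, and 0 otherwise. Before acting she may use at most one of two private methods.

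- *Manual checking* reveals $v$ and costs $K\in(0,\frac12)$.
- *The tool* is free. It calls a truthful article fake with probability $e_1>0$ and a fake one truthful with probability $e_2>0$, where $e_1+e_2<1$. Its verdicts are independent given $v$.

We add one ingredient.

**Definition 1 (access policy).** An *access policy* is a publicly known map $\sigma$ from histories to $[0,1]$. Agent $t$ can use the tool with probability $\sigma(\mathcal H_{t-1})$, by an independent draw that other agents do not see. Manual checking is always available.

We identify a constant policy with its value. The two cases compared in [1] are $\sigma=0$ and $\sigma=1$.

### B. The Individual Decision Problem

Write $\mathbb P_v$ for probability given veracity $v$. The *public odds* that the article is fake are
$$z_t:=\frac{1-r}{r}\cdot\frac{\mathbb P_{\mathsf F}[\mathcal H_t]}{\mathbb P_{\mathsf T}[\mathcal H_t]}\in[0,\infty].$$
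An agent with prior $b$ has *type* $\gamma:=2(pb+(1-p)(1-b))$. Types have a continuous distribution function $G$ that is strictly increasing on $[\gamma_-,\gamma_+]:=[2(1-p),2p]$. By Bayes' rule, at public odds $z$ her own odds that the article is fake are $z/\gamma$. Put
$$k:=\frac{K}{1-K},\qquad A:=\frac{1-e_2}{e_1},\qquad B:=\frac{1-e_1}{e_2}.$$

Manual checking beats acting *blindly*, that is, without a check, if and only if $k<z/\gamma<1/k$. The tool does so if and only if $1/A<z/\gamma<B$. The agent takes her best available option and follows any verdict she obtains. Ties go to not checking, and then to manual checking.

Without access, checks therefore occur with positive probability exactly on $(z_-,z_+)$. With access, they occur exactly on $(\underline z,\overline z)$. Here
$$z_-:=k\gamma_-,\quad z_+:=\gamma_+/k,\quad \underline z:=\gamma_-\min\{k,1/A\},\quad \overline z:=\gamma_+\max\{1/k,B\}.$$
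The set $S:=(\underline z,z_-]\cup[z_+,\overline z)$ consists of the odds at which only the tool induces checking. It is nonempty if and only if $\max\{A,B\}>1/k$. This is also the condition for the tool to be chosen at some belief, and we then call the tool *usable*.

### C. Learning Dynamics

At odds $z$ and access level $\varepsilon$, let $d$ and $f$ be the probabilities of a dislike given $\mathsf T$ and $\mathsf F$. The odds move to
$$z^{\mathsf L}=z\,\frac{1-f}{1-d}\qquad\text{or}\qquad z^{\mathsf D}=z\,\frac fd. \tag{1}$$
Each option is chosen on an interval of values of $z/\gamma$, so $d$ and $f$ are continuous in $(z,\varepsilon)\in[0,\infty]\times[0,1]$. An agent who checks without access also checks with it. Hence, at every access level,
$$f-d\ \ge\ (1-e_1-e_2)\big(G(z/k)-G(kz)\big). \tag{2}$$

We say that an $\mathsf L$ or a $\mathsf D$ *cascade* arises if all but finitely many agents take that action. The next lemma adapts standard arguments of [4] and is proved in Appendix A.

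**Lemma 1.** *Under any policy, $z_t$ converges a.s. to some $z_\infty\notin(z_-,z_+)$. An $\mathsf L$ cascade arises if $z_\infty<1$, and a $\mathsf D$ cascade otherwise. Under a constant policy $\varepsilon>0$, moreover, $z_\infty\notin(\underline z,\overline z)$ a.s.*

## III. Problem of Access Design

### A. Welfare Definition

As in [1], *welfare* $W_\sigma(r)$ is the probability that the cascade is correct. We write $\overline W_\sigma:=\int_0^1W_\sigma(r)\,dr$ and $W^*(r):=\sup_\sigma W_\sigma(r)$. With $z_0=(1-r)/r$, define the *loss*
$$\Lambda_\sigma(z_0):=\frac{1-W_\sigma(r)}{r},\qquad \Lambda^*:=\inf_\sigma\Lambda_\sigma,$$
and set both to zero at $z_0=0$. Let
$$\chi(z):=\underline z+(1-\underline z)\,\frac{z-\underline z}{\overline z-\underline z}.$$
This chord lies strictly below $\min\{z,1\}$ on $(\underline z,\overline z)$ and weakly above it elsewhere.

**Lemma 2.** *For every policy,*
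$$\Lambda_\sigma(z_0)=\mathbb E_{\mathsf T}\min\{z_\infty,1\}=\inf_n\mathbb E_{\mathsf T}\min\{z_n,1\}\le\min\{z_0,1\}. \tag{3}$$
*For every constant policy $\varepsilon>0$, $\Lambda_\varepsilon\le\chi$.*

The proof is in Appendix A. By (3), the loss equals the $\mathbb P_{\mathsf T}$-expected continuation loss at any a.s. finite stopping time.

*Symmetry.* Exchanging $\mathsf T$ with $\mathsf F$ and $\mathsf L$ with $\mathsf D$ replaces $(z,\gamma,e_1,e_2)$ by $(1/z,1/\gamma,e_2,e_1)$. The loss $\tilde\Lambda$ of this mirrored model satisfies $\Lambda(z)=z\tilde\Lambda(1/z)$. Except where $H$ is named, our proofs use only that $G$ is continuous and strictly increasing on $[\gamma_-,\gamma_+]$, with $0<\gamma_-<1<\gamma_+$. They therefore apply to the mirrored model too.

### B. Problem Setup

Consider first manual checking alone. For $z\le\gamma_-/k$, blind dislikes have probability zero. Thus $d=0$, and a like moves the odds to $\phi(z):=z(1-G(z/k))$. On this range, (3) gives
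$$\Lambda_0(z)=\lim_n\phi^n(z),\qquad \min\{z,z_-\}\big(1-G(z/k)\big)\le\Lambda_0(z)\le z_-. \tag{4}$$
The lower bound holds because every step that moves the odds starts in $(z_-,z]$.

The loss vanishes on $I:=[k\gamma_+,\gamma_-/k]$, where the first agent surely checks. This interval is nonempty if and only if $p\le\bar p:=1/(1+k^2)$. It corresponds to reliabilities between
$$\hat r_{\mathsf L}:=\frac{k}{k+2(1-p)}\qquad\text{and}\qquad \hat r_{\mathsf D}:=\frac1{1+2pk},$$
the range in which [1] proves that universal access can backfire. We ask:

> *If the platform can choose who has access to the tool and when, can it avoid the backfire, and how small can it make the probability of a wrong cascade?*

Our lower bounds on the loss follow the history consisting only of likes. Along it, let $y_t$ be the odds after $t$ likes, and let $\varepsilon_t,d_t,f_t$ be the access level and dislike probabilities there. Let $Q_t:=\prod_{s<t}(1-d_s)$. Splitting (3) at the first dislike gives
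$$\Lambda_\sigma(y_0)\ \ge\ Q_\infty\min\{y_\infty,1\}+\sum_{t:\,d_t>0}Q_td_t\,\Lambda^*(y_tf_t/d_t). \tag{5}$$
If $y_0\le\gamma_-/k$, every dislike along this history comes from a check, so $f_t\ge Ad_t$. Then $(1-d_t)^A\ge1-f_t$ by Bernoulli's inequality. Since $Q_ty_t=y_0\prod_{s<t}(1-f_s)$, we obtain
$$Q_t\ \ge\ (y_t/y_0)^{1/(A-1)},\qquad t\le\infty. \tag{6}$$

## IV. Analysis

### A. Release after a Streak

The *streak rule* $\sigma_n$ gives no access until $n$ consecutive agents have taken the same action, and full access from then on. In particular, $\sigma_1$ withholds the tool only from the first agent.

**Theorem 1.** *Fix $H$, $p$ and $K$. Call $n_0$ safe for a tool if, for all $n\ge n_0$ and all $r\in(0,1)$,*
$$W_{\sigma_n}(r)\ge W_0(r),$$
*with strict inequality whenever $(1-r)/r\in S$.*

*(a) Every tool with $A\ne1/k$ and $B\ne1/k$ has a safe $n_0$.*

*(b) If $H(b)/b\to\infty$ as $b\downarrow0$, then a single $n_0$ is safe for all tools.*

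*(c) If $H=\mathrm{Beta}(\frac12,\frac12)$ and $p\le\min\{\bar p,0.7\}$, then $n_0=1$ is safe for all tools.*

*Proof idea.* A long streak leaves the odds inside a manual cascade set or close to one. Inside, the tool cannot hurt. Close to the boundary, manual checking has little left to achieve, while the tool either goes unused or moves the boundary by a fixed amount. Appendix B gives the full proof. ∎

The accuracy simulation of [1] has $H=\mathrm{Beta}(\frac12,\frac12)$, $p=0.55$ and $K=0.3$, so part (c) applies. There, universal access lowers simulated average welfare for balanced accuracies between $0.625$ and about $0.81$. All these tools are usable. If the first reader is left without the tool, each of them strictly raises average welfare and lowers welfare at no reliability.

### B. Release to a Small Share

A platform that does not track histories can still gain on average.

**Proposition 1.** *For every $r$, $\liminf_{\varepsilon\downarrow0}W_\varepsilon(r)\ge W_0(r)$. If the tool is usable, then*
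$$\liminf_{\varepsilon\downarrow0}\overline W_\varepsilon-\overline W_0\ \ge\ \int_S\frac{\min\{z,1\}-\chi(z)}{(1+z)^3}\,dz\ >\ 0.$$

*Proof.* The probabilities $\mathbb P_v[h]$ of a finite history $h$ are continuous in $\varepsilon$, by induction on its length. Where one of the two is positive, the odds after $h$ are continuous, and hence so are $d$ and $f$. Where both vanish, they dominate the probabilities of the extensions of $h$.

Thus $\mathbb E_{\mathsf T}\min\{z_n,1\}=\sum_{|h|=n}\min\{\mathbb P_{\mathsf T}[h],z_0\mathbb P_{\mathsf F}[h]\}$ is continuous in $\varepsilon$. By (3), $\Lambda_\varepsilon(z_0)$ is upper semicontinuous in $\varepsilon$, which gives the first claim. On $S$ we have $\Lambda_0(z)=\min\{z,1\}$ and $\Lambda_\varepsilon(z)\le\chi(z)$ for all $\varepsilon>0$. Fatou's lemma and the substitution $r=1/(1+z)$ give the second claim. ∎

Average welfare thus jumps upward at $\varepsilon=0$. A small enough trial of a usable tool improves long-run outcomes even when a full release would worsen them.

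### C. Optimal Access to a Moderately Accurate Tool

Rationing also lets the tool restart manual checking. The tool produces a dissent and is then withdrawn, and the next agent verifies the article.

**Proposition 2.** *Suppose that $p\le1-K$ and $1/k<A\le1/k^2$. For $z\in(\underline z,z_-]$,*
$$\Lambda^*(z)=\min_{\underline z\le y\le z}\ y\Big(\frac yz\Big)^{1/(A-1)}\big(1-(1-e_2)G(Ay)\big). \tag{7}$$

*Proof.* At odds $y\in(\underline z,z_-]$, only users of the tool dislike, so $f=Ad=\varepsilon(1-e_2)G(Ay)$. A dislike leads to $Ay\in(\gamma_-,\gamma_-/k]$. This point lies in $I$, since $p\le1-K$ means $k\gamma_+\le\gamma_-$. Withdrawing the tool after a dislike therefore gives zero continuation loss.

For the lower bound, (5) gives $\Lambda_\sigma(z)\ge Q_\infty y_\infty$. If $y_t>\underline z\ge y_{t+1}$ for some $t$, then $Q_\infty y_\infty=Q_ty_t(1-f_t)$. By (6), this is at least the objective in (7) at $y=y_t$. Otherwise $y_\infty\ge\underline z$, and (6) gives at least the objective at $y=\underline z$.

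For the upper bound, fix $y\in(\underline z,z]$. Move the odds from $z$ to $y$ by finitely many likes at small access levels, give one agent full access, and then withdraw the tool. Withdraw it also after any dislike. Since $f=Ad$, (6) tends to an equality as the small access levels tend to zero. The loss therefore tends to the objective at $y$. The case $y=\underline z$ follows by continuity. ∎

### D. Optimal Access to an Improving Tool

We now let the tool become accurate, so that it replaces manual checking for everyone who has access. Withholding it can still change the order of the error.

**Theorem 2.** *Fix $H$, $p$ and $K$. Let $e_1,e_2\to0$ with $e_2/e_1\to\beta\in(0,\infty)$.*

*(a) Under universal access, $1-W_1(r)=\Theta(e_1)$ for each $r$.*

*(b) If $k<\beta<1/k$, then $1-W^*(r)=O(e_1e_2)$ for each $r$. If also $p\le\bar p$, then*
$$\lim\frac{1-W^*(r)}{e_1e_2}=\begin{cases}\dfrac{1-r}{2(1-p)}+2p\,\big(1-W_0(r)\big), & r<\hat r_{\mathsf L},\\[2mm] 0, & \hat r_{\mathsf L}\le r\le\hat r_{\mathsf D},\\[1mm] 2pr+\dfrac{1-W_0(r)}{2(1-p)}, & r>\hat r_{\mathsf D}.\end{cases}$$

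*(c) If $\beta<k$ or $\beta>1/k$, then $1-W^*(r)=\Theta(e_1)$ for each $r$ in a nonempty open interval.*

*Proof idea.* By (3), the loss depends on how deep the odds land in a cascade set. The lowest odds at which every type uses the tool are $u=\gamma_+/A$, and a like there leads to about $\gamma_+e_1e_2$. At a fixed fraction of $u$, a fixed share of agents like blindly, and a like moves the odds only by a bounded factor. Withholding the tool with probability $O(e_1)$ dilutes a like so that it lands exactly on $u$.

A dislike cannot be diluted when nobody dislikes blindly. It sends $z$ to about $Az$, which stays below the mirror point $B\gamma_-$ when $\beta z<\gamma_-$. Manual checks first bring $z$ down to about $k\gamma_-$ or less at no loss, which explains the condition $\beta<1/k$. Appendix C gives the full proof. ∎

The manual cost thus determines how unequal the two error rates may be, even when nobody who has the tool pays that cost. The line $e_1=3e_2$ used in [1] has $\beta=1/3$, while $k=3/7$ there, so it falls under (c).

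## V. Conclusions

In the symmetric model of [1], the accuracy threshold for offering a tool comes from offering it to everyone from the start. Outside two knife-edge cases, waiting for a long enough streak removes the harm, and a small random release of any usable tool helps on average. For accurate tools with sufficiently balanced errors, optimal access reduces the probability of a wrong cascade from the order of one mistaken verdict to at most the order of two.

These results concern long-run accuracy and ignore delay and checking costs. The policies behind Theorem 2 also use exact knowledge of the parameters. We leave open the knife-edge cases of Theorem 1(a) for general $H$, the ratios $\beta\in\{k,1/k\}$, and the leading constant for $p>\bar p$.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Under $\mathbb P=r\mathbb P_{\mathsf T}+(1-r)\mathbb P_{\mathsf F}$, the belief $x_t:=z_t/(1+z_t)$ is a bounded martingale, so it converges a.s. and in $L^1$. By (1),
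$$\mathbb E\big[|x_{t+1}-x_t|\,\big|\,\mathcal H_t\big]=2x_t(1-x_t)(f-d).$$
The right side of (2) is continuous, and positive on $(z_-,z_+)$. Hence $z_\infty\notin(z_-,z_+)$ a.s. Under a constant policy $\varepsilon>0$, $f-d$ is itself a continuous function of $z$ that is positive on $(\underline z,\overline z)$, so this interval is excluded too.

An agent dislikes only if her odds, after any verdict, are at least 1. Averaging over types, access draws and verdicts gives $zf\ge\gamma_-d$, that is, $z^{\mathsf D}\ge\gamma_-$. Likewise $z^{\mathsf L}\le\gamma_+$. This is the overturning principle of [4]. Since $z_-<\gamma_-$ and $\gamma_+<z_+$, there are finitely many dislikes if $z_\infty\le z_-$, and finitely many likes if $z_\infty\ge z_+$. ∎

*Proof of Lemma 2.* By Lemma 1, $1-W_\sigma=\mathbb E\min\{x_\infty,1-x_\infty\}$. On infinite histories, $r\,d\mathbb P_{\mathsf T}=(1-x_\infty)\,d\mathbb P$, which gives the first equality in (3). Under $\mathbb P_{\mathsf T}$, both $z_t$ and the bounded process $\min\{z_t,1\}$ are supermartingales, which gives the rest of (3). For constant $\varepsilon>0$, Lemma 1 gives $\min\{z_\infty,1\}\le\chi(z_\infty)$. Since $\chi$ is affine and increasing and $\mathbb E_{\mathsf T}z_\infty\le z_0$, we get $\Lambda_\varepsilon(z_0)\le\chi(z_0)$. ∎

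### B. Proof of Theorem 1

Let $\tau$ be the time at which the first streak of length $n$ is completed. Until then, $\sigma_n$ agrees with the policy 0, so $\tau<\infty$ a.s. by Lemma 1. If $z_0\in S$, then $z_\tau=z_0$ and
$$\Lambda_{\sigma_n}(z_0)=\Lambda_1(z_0)\le\chi(z_0)<\min\{z_0,1\}=\Lambda_0(z_0).$$
This proves strictness. For the weak inequality it suffices to show that
$$\Lambda_1(z_\tau)\le\Lambda_0(z_\tau)\qquad\mathbb P_{\mathsf T}\text{-a.s.} \tag{8}$$
By (3), this holds whenever $z_\tau\notin(z_-,z_+)$, since $\Lambda_0(z)=\min\{z,1\}$ there. We treat streaks of likes; streaks of dislikes are symmetric.

Take $\delta>0$ with $z_-+\delta<\min\{k\gamma_+,\gamma_-/k\}$. Without the tool, a like at $z\ge k\gamma_+$ sends the odds to 0, because $f=1$. On $[z_-+\delta,k\gamma_+]$, a like multiplies them by at most $1-(G(z/k)-G(kz))$, which is bounded away from 1. Likes never raise the odds. So there is an $n_\delta$, depending only on $G$, $k$ and $\delta$, such that any $n_\delta$ consecutive likes leave the odds at most $z_-+\delta$.

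*Proof of (a).* It remains to check (8) at $z_\tau=z\in(z_-,z_-+\delta]$ for a suitable $\delta$. Suppose that $A>1/k$. Then $\underline z<z_-$, so $\chi(z_-)<z_-$. By Lemma 2 and (4), for small $\delta$,
$$\Lambda_1(z)\le\chi(z_-+\delta)<z_-\big(1-G(\gamma_-+\delta/k)\big)\le\Lambda_0(z).$$
Suppose instead that $A<1/k$, and choose $\delta$ with $z_-+\delta\le\gamma_-/A$. At odds up to $z_-+\delta$, nobody uses the tool and $d=0$. Under $\mathbb P_{\mathsf T}$ the odds never leave this range, so $\Lambda_1(z)=\Lambda_0(z)$.

*Proof of (b).* Let $\gamma$ be the type with prior $b$, and put $c:=(2p-1)/(1-p)$. We have $\phi(k\gamma)\le z_-$ if and only if $G(\gamma)\ge1-\gamma_-/\gamma$. The mirrored condition, for a dislike at odds $\gamma/k$, is $G(\gamma)\le\gamma/\gamma_+$. In terms of $H$, these read
$$H(b)\ge\frac{cb}{1+cb},\qquad H(1-b)\ge\frac{2p-1}{p}\,(1-b). \tag{9}$$
Under the hypothesis, the first holds near $b=0$ and the second near $b=1$. For small $\delta$, any $n_\delta+1$ identical actions therefore take the odds out of $(z_-,z_+)$. Then (8) holds for every tool.

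*Proof of (c).* Here $h:=H(b)=\frac2\pi\arcsin\sqrt b$, so $b\le\pi^2h^2/4$. Since $p\le0.7$, we have $c\le4/3$, and
$$cb(1-h)\le\frac{c\pi^2}{16}\,h\le h.$$
This is the first inequality in (9). The second follows from $H(y)\ge2y/\pi$ and $(2p-1)/p\le4/7<2/\pi$. Thus (9) holds for all $b$.

Since $p\le\bar p$, we have $d=0$ on $(z_-,k\gamma_+)$. From there, the first action leads to $\phi(z)\le z_-$ or to $\infty$. The interval $(\gamma_-/k,z_+)$ is symmetric, and on $I$ the first action reveals $v$. So $z_1\notin(z_-,z_+)$, and (8) holds for every tool and every $n\ge1$. ∎

### C. Proof of Theorem 2

Write $e:=e_1$, $u:=\gamma_+/A$ and $w:=B\gamma_-$. Note that $A/B\to\beta$. We take $e$ small enough that $\max\{e_1,e_2\}<K$. An agent with access then never checks manually, so $\underline z=\gamma_-/A$, $\overline z=B\gamma_+$, and for $z\le w$,
$$d=\varepsilon e_1G(Az)+(1-\varepsilon)G(kz),\qquad f=\varepsilon(1-e_2)G(Az)+(1-\varepsilon)G(z/k). \tag{10}$$
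Here $G(Az)=1$ if $z\ge u$. By Lemma 2,
$$\Lambda^*(z)\le\Lambda_1(z)\le\underline z+z/\overline z=O(e),\quad\text{uniformly for bounded }z. \tag{11}$$

**Lemma C.1 (limits on overshoot).** *Fix $\hat z>0$ with $\hat z<k\gamma_+$ and $\hat z\le\gamma_-/k$, and fix $\gamma'\in(\gamma_-,\gamma_+)$. Then $Q_\infty\to1$ uniformly over policies and over $y_0\le\hat z$. Moreover, uniformly on the stated ranges:*

*(i) $\Lambda^*(z)\ge(1-o(1))\min\{z,\gamma_+e_1e_2\}$ for $z\le\hat z$, and this bound already holds for the first term of (5). Also, $\Lambda^*(x)\ge(1-o(1))\min\{1,xe_1e_2/\gamma_-\}$ for $x\ge z_+$.*

*(ii) For some $c>0$ and all small $e$, $\Lambda^*(z)\ge cz$ for $z\le\gamma'/A$, and $\Lambda^*(x)\ge c$ for $x\ge\gamma'B$.*

*Proof.* If $y_0\le\underline z$, the odds never move, $Q_\infty=1$, and the loss is $y_0$. Otherwise consider a like at $y\in(\underline z,\hat z]$. It leads to odds at least $y(1-f)$, and by (10),
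$$1-f\ge\min\{1-G(\hat z/k),\ 1-(1-e_2)G(Ay)\}.$$
If $Ay\le\gamma'$, the right side is at least a constant $c_1>0$, so the new odds are at least $c_1\gamma_-/A$. If $Ay>\gamma'$, it is at least $e_2$ for small $e$, so the new odds are at least $\gamma'e_1e_2$. Hence $y_\infty\ge\gamma'e_1e_2$ for small $e$, and (6) gives $Q_\infty\to1$.

Since $\gamma'$ can be taken arbitrarily close to $\gamma_+$, the first half of (i) follows. If $y_0\le\gamma'/A$, only the first case occurs, so $y_\infty\ge c_1(\gamma_-/\gamma_+)y_0$. This gives the first half of (ii). The second halves follow by symmetry. ∎

*Proof of (a).* The upper bound is (11). For fixed $z$ and small $e$, the first agent uses the tool, so
$$\Lambda_1(z)\ge(1-e_1)\Lambda^*(z/B)+e_1\Lambda^*(Az).$$
At least one of $\beta z<\gamma_+$ and $\beta z>\gamma_-$ holds. By Lemma C.1(ii), the first term is at least $cze_2$ in the first case, and the second term is at least $ce_1$ in the second. ∎

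*Proof of (c).* By symmetry, let $\beta>1/k$. Take $y_0\in(\gamma_-/\beta,z_-)$ and $\eta\in(\gamma_-/\beta,y_0)$, and consider any policy. If $y_\infty\ge\eta$, then (5) gives a loss of at least $\eta/2$ for small $e$.

Otherwise let $N$ be the first $t$ with $y_t<\eta$. For $t<N$, (10) gives $f_t=Ad_t$, and a dislike leads to $Ay_t\ge A\eta$. Since $\beta\eta>\gamma_-$, Lemma C.1(ii) gives $\Lambda^*(Ay_t)\ge c$. Also $y_t-y_{t+1}\le y_0f_t$, so
$$\sum_{t<N}d_t\ge\frac{y_0-\eta}{y_0A}.$$
By (5), the loss is at least a constant multiple of $e$, uniformly over policies. The upper bound is (11). ∎

*Proof of (b), upper bounds.* We repeatedly use that, for any access level,
$$\Lambda^*(z)\le(1-d)\Lambda^*(z^{\mathsf L})+d\,\Lambda^*(z^{\mathsf D}).$$

*Step 1: the points $u$ and $w$.* Full access at $u$ and at $w$, together with (3), gives
$$\Lambda^*(u)\le e_2u+e_1\Lambda^*(\gamma_+),\qquad\Lambda^*(w)\le e_1+\Lambda^*(\gamma_-). \tag{12}$$
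Let $z_+\le x\le w\le Ax$. As the access level at $x$ runs from 0 to 1, $x^{\mathsf D}$ runs continuously from $x$ to $Ax$. Choose it so that $x^{\mathsf D}=w$. Then $d=xf/w\le x/w$, and a like leads to $x/B$. Thus
$$\Lambda^*(x)\le\frac xw\big(e_1+\Lambda^*(\gamma_-)\big)+\Lambda^*(x/B)=O(e), \tag{13}$$
uniformly over such $x$, by (11).

*Step 2: aiming at $u$.* Let $Y:=(0,\min\{k\gamma_+,\gamma_-/\beta\})$. Since $k<\beta<1/k$, we have $(0,z_-]\subset Y\subset(0,\gamma_-/k)$. The following estimates are uniform for $y$ in a compact subset of $Y$.

With no access, a like at $y$ leads to $\phi(y)>u$. With full access, it leads to $y/B<u$. Choose $\varepsilon$ so that it leads to $u$. Then
$$(1-\varepsilon)\big(1-G(y/k)\big)\le1-f\le u/y=O(e),$$
so $\varepsilon\to1$ and $f\to1$. A dislike has probability $d=\varepsilon e_1$ and leads to $x=yf/d\sim y/e_1$. Since $x/B\to\beta y<\gamma_-$, (13) applies to $x$. Using (12) and $dx\le y$, we get
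$$\Lambda^*(y)\le\Big(\gamma_++\frac y{\gamma_-}+o(1)\Big)e_1e_2+O(e)\big[\Lambda^*(\gamma_-)+\Lambda^*(\gamma_+)+\Lambda^*(x/B)\big]. \tag{14}$$
By (11), $\Lambda^*=O(e^2)$ uniformly on compact subsets of $Y$.

*Step 3: the order at all odds.* Let $Z:=\{z>0:z<k\gamma_+,\ z\le\gamma_-/k\}$. Withholding the tool from $n$ agents gives
$$\Lambda^*(z)\le\Lambda^*(\phi^n(z)),\qquad z\in Z. \tag{15}$$
By (4) and the streak bound in Appendix B, a fixed iterate $\phi^n$ maps any given compact subset of $Z$ into a compact subset of $Y$. So $\Lambda^*=O(e^2)$ uniformly on compact subsets of $Z$. By symmetry the same holds for $\{z>\gamma_-/k,\ z\ge k\gamma_+\}$.

If $p\le\bar p$, the remaining odds form $I$, where $\Lambda^*=0$. If $p>\bar p$, they form $(\gamma_-/k,k\gamma_+)$, where $G(kz)>0$ and $G(z/k)<1$. There, take $\varepsilon=1-Ce$ for a constant $C$. By (10), $d\sim(1+C\,G(kz))e$ and
$$\frac{z^{\mathsf D}}{w}\to\frac{\beta z}{\gamma_-(1+C\,G(kz))}.$$
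For large $C$ this limit is below 1, so (13) gives $d\,\Lambda^*(z^{\mathsf D})=O(e^2)$. By symmetry, $(1-d)\Lambda^*(z^{\mathsf L})=O(e^2)$ for large $C$ as well. This proves the first claim of (b).

*Step 4: the constant.* From now on $p\le\bar p$. By Step 3, $\Lambda^*=O(e^2)$ at every point, and uniformly near every point other than $k\gamma_+$ and $\gamma_-/k$. Let $y\in Y$ with $\beta y\ne k\gamma_+$. Since also $\beta y<\gamma_-/k$, the bracket in (14) is $O(e^2)$, and
$$\limsup\frac{\Lambda^*(y)}{e_1e_2}\le\gamma_++\frac y{\gamma_-}. \tag{16}$$

The bound (16) also holds when $\beta y=k\gamma_+$ and $y\le z_-$. To see this, fix $\eta\in(0,1)$ and choose $\varepsilon$ so that a like leads to $(1-\eta)y$, where (16) holds. Then $\varepsilon\to\eta$. A dislike has probability $\varepsilon e_1$ and leads to $Ay$, where (13) applies. It adds at most a constant multiple of $\eta e^2$, and we let $\eta\downarrow0$.

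For $z<k\gamma_+$, the sequence $\phi^n(z)$ is eventually in $Y$. It either reaches $(0,z_-]$ or is strictly decreasing, so (16) holds at $\phi^n(z)$ for all large $n$. By (15) and (4),
$$\limsup\frac{\Lambda^*(z)}{e_1e_2}\le\gamma_++\frac{\Lambda_0(z)}{\gamma_-}. \tag{17}$$

*Proof of (b), lower bound.* Let $p\le\bar p$. Fix $y_0<k\gamma_+$, put $\zeta:=\Lambda_0(y_0)\in(0,z_-]$, and fix $\eta\in(0,\zeta)$. All estimates below are uniform over policies.

If $y_\infty\ge\eta$, the loss is at least $\eta/2$ for small $e$, which is more than we need. Otherwise let $N$ be the first $t$ with $y_t<\eta$. For small $e$ and $t<N$, we have $G(Ay_t)=1$ and $d_t=\varepsilon_te_1$, and a dislike leads to odds at least $A\eta\ge z_+$. So (5) and Lemma C.1(i) give
$$\frac{\Lambda_\sigma(y_0)}{e_1e_2}\ge(1-o(1))\Big(\gamma_++\frac1{\gamma_-}\sum_{t<N}\min\Big\{\frac{\gamma_-\varepsilon_t}{e_2},\ y_tf_t\Big\}\Big). \tag{18}$$

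Call a step $t<N$ *cheap* if $\gamma_-\varepsilon_t/e_2<y_tf_t$, and *paid* otherwise. By (1) and $f_t\ge Ad_t$, its length $s_t:=y_t-y_{t+1}$ satisfies
$$(1-1/A)\,y_tf_t\le s_t\le y_tf_t.$$
The sum in (18) is therefore at least the total length of the paid steps. All steps together have length at least $y_0-\eta$. We claim that
$$\text{the cheap steps have total length at most }y_0-\zeta+o(1). \tag{19}$$

Let $\Delta(y):=y-\phi(y)=yG(y/k)$. It is continuous, nondecreasing, and zero on $(0,z_-]$. By (10),
$$(1-e_2)G(y_t/k)\le f_t\le G(y_t/k)+\varepsilon_t,$$
and cheap steps have $\varepsilon_t=O(e)$. Hence there is $\xi=O(e)$ such that
$$s_t\ge\Delta(y_t)-\xi\ \text{ for every step},\qquad s_t\le\Delta(y_t)+\xi\ \text{ for cheap steps}.$$
If $y_t\le z_-$, then $f_t\le\varepsilon_t$, so the step is paid for small $e$. Thus cheap steps start above $z_-$. There are two cases.

*Case 1: some paid step $j$ starts above $z_-$.* The cheap steps before $j$ have total length at most $y_0-y_j$. Those after $j$ start at or below $y_{j+1}\le y_j-\Delta(y_j)+\xi$, and they end above $z_--\Delta(y_j)-\xi$. Their total length is at most $y_j-z_-+2\xi$. The sum is at most $y_0-z_-+2\xi\le y_0-\zeta+2\xi$.

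*Case 2: every step that starts above $z_-$ is cheap.* Let $J\le N$ be the first time with $y_J\le z_-$. The cheap steps have total length $y_0-y_J$. The stopped sequence $\tilde y_t:=y_{\min\{t,J\}}$ satisfies $|\tilde y_{t+1}-\phi(\tilde y_t)|\le\xi$. Since $\phi$ is continuous, $\tilde y_n\to\phi^n(y_0)$ as $e\to0$, for each fixed $n$. Whether $J\le n$ or $J>n$,
$$y_J\ge\min\{\tilde y_n,z_-\}-\Delta(\tilde y_n)-\xi.$$
Letting $e\to0$ and then $n\to\infty$ gives $\liminf y_J\ge\zeta$, because $\phi^n(y_0)\to\zeta\le z_-$. This proves (19).

By (19), the sum in (18) is at least $\zeta-\eta-o(1)$. Letting $\eta\downarrow0$ and combining with (17), we obtain
$$\frac{\Lambda^*(z)}{e_1e_2}\to\gamma_++\frac{\Lambda_0(z)}{\gamma_-}\qquad\text{for }z<k\gamma_+.$$
By symmetry, the limit is $z/\gamma_-+\gamma_+\Lambda_0(z)$ for $z>\gamma_-/k$. It is zero on $I$. Multiplying by $r$ gives the stated formula. ∎
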